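# Asymptotically Optimal Mitigation of a Replay or Forgery Intrusion in Fully Observed Cyclic Supervisory Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe controllability tells whether a plant under attack can be shut down in time, but gives no guidance when the answer is negative. This paper determines how much the plant must then be slowed down to be safe. We consider finite, fully observed plants that repeat a task and have known nominal event probabilities. The attacker takes over the entire sensor channel once, for an interval of any length, and may enable vulnerable actuators. From then on the plant behaves in the worst possible way. We compute two constants $c_H$ and $c_I$ from the plant. They vanish exactly when positive throughput is compatible with safety under arbitrary tampering. Otherwise they govern two laws. If the attacker replays readings from an unbounded recording, the best safe supervisor completes $(1/c_H+o(1))\,t/\log t$ tasks in $t$ events in expectation, and safe finite-memory supervisors complete only boundedly many. If the attacker forges readings without seeing the current command, the best throughput at damage probability $\varepsilon$ is $(1/c_I+o(1))/\log(1/\varepsilon)$. The upper bounds hold for all supervisors, including randomized ones with infinite memory. A traffic control example shows that the two attacks can call for different schedules.

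## 1 Introduction

A supervisor that receives its sensor readings over a network can be made to act on readings that the plant never produced. Carvalho et al. (2018) modeled actuator enablement (AE), sensor erasure (SE) and sensor insertion (SI) attacks on discrete event systems. They proposed to disable all controllable events once an attack is certain. Building on Paoli et al. (2011), they showed that this defense prevents damage exactly when a property called GF-safe controllability holds.

The property is demanding, and it fails in their traffic example under SI-attacks. Their SI attacker is assumed to know the state of the supervisor at every instant. They name three directions for further work: combinations of attacks, other information structures for the attacker, and responses other than shutdown.

We take up these directions together, and ask for the best performance achievable by *any* defense. The plant is finite and fully observed. It returns to its initial state after each task, and its nominal event probabilities are known. The attacker makes one intrusion of arbitrary length, during which it erases all genuine readings and inserts its own. It can also enable vulnerable actuators. Once the intrusion has begun, the plant's choices are worst-case. Suppose that no supervisor with positive throughput is safe under arbitrary tampering. Then the best performance is as follows.

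| Inserted readings | Damage probability | Best nominal performance |
|---|---|---|
| copied from a recording | $0$ | $(1/c_H+o(1))\,t/\log t$ tasks in $t$ events |
| arbitrary, chosen without the current command | $\varepsilon$ | $(1/c_I+o(1))/\log(1/\varepsilon)$ tasks per event |
| arbitrary, chosen with the current command | $\varepsilon$ | $O(\varepsilon)$ tasks per event |

The constants $c_H,c_I\in(0,\infty]$ are optimal costs of finite Markov decision processes built from the plant. The first involves the entropy of the readings, and the second the mutual information between commands and readings.

Resilient supervisors have been studied for many logical attack models (Su, 2018; Wakaiki et al., 2019; Meira-Góes et al., 2021; Lin et al., 2026). The closest work on replay is Wang et al. (2019). They model recordings of bounded length by transducers, and point out that unbounded recordings lie outside that formalism. We show that unbounded recordings can defeat every finite-memory supervisor that keeps the plant working, while unbounded memory restores safety at a logarithmic cost.

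Secret excitation of the plant, known as watermarking, was developed for linear systems by Mo and Sinopoli (2009), Weerakkody et al. (2016) and Satchidanandan and Kumar (2017). Tang et al. (2021) adapted it to finite Markov decision processes. Those works concern the detection of attacks and the associated control loss. Here the attack must be stopped before an unsafe state is reached, and the time available depends on how the supervisor steers the plant. To our knowledge, no matching bounds were known for this problem.

Several ingredients are classical. Mutual information bounds the probability of impersonation (Simmons, 1984; Maurer, 2000). Our stopping rule against forgery is the sequential test of Wald (1945), applied to information density as in Polyanskiy et al. (2011). The relation between entropy and repeated strings goes back to Lempel and Ziv (1976) and Wyner and Ziv (1989). These results explain the cost of a single test.

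The main contribution is the converse for the whole closed loop. A supervisor may gather evidence anywhere, in any amounts, and use it against several overlapping hazards. We show that, to first order, it cannot outperform one that runs complete tests at selected places. The proof applies random-shift rounding, a standard device for interval covering, to the information accumulated along a run.

Sections 2 and 3 describe the attacks and the framework. Section 4 builds the model under intrusion. Section 5 presents the defense and its optimality. Section 6 treats a traffic control system, and Section 7 concludes.

## 2 Types of attacks

The plant is a deterministic finite automaton $G=(X,E,f,x_0)$ with $|E|\ge2$. The set of events feasible at $x$ is $\Gamma_G(x)$. All events are observable. They are partitioned into controllable events $E_c$ and uncontrollable events $E_{uc}$. The vulnerable actuator events form a set $E_{c,v}\subseteq E_c$, and we write $U=E_{uc}\cup E_{c,v}$.

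The set of unsafe states is $X_f$, with $x_0\notin X_f$. Events in $U$ cannot be prevented under attack, so we count as unsafe every state from which they lead to damage. Thus **no event of $U$ leads from $X\setminus X_f$ into $X_f$**.

A *command* is a set $\gamma\subseteq E_c$ of enabled events. The supervisor issues $\gamma_0$, receives a *report* $e_1\in E$, issues $\gamma_1$, and so on. *Step* $k$ is the period in which $\gamma_k$ is in force, and $x_k=f(x_0,e_1\cdots e_k)$ is the *reported state*. In normal operation the plant executes one event per step, and this event is the next report.

An attack consists of at most one *intrusion*. It begins in some step $i$, with the plant at $x_i$, and ends in a step $j\ge i$ or never. While it lasts, the plant may execute any finite number of events per step, all of which are erased. The reports $e_{i+1},\dots,e_j$ are inserted by the attacker. Afterwards the reports are genuine again, although the plant need not be in the reported state.

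From the beginning of the intrusion onward, the plant may execute any feasible event of $\gamma_k\cup U$ in step $k$. These choices, as well as $i$ and $j$, are made by an adversary who knows the models and the whole past, including the current command. We distinguish three classes by the way the inserted reports are produced.

- **Replay.** There is a lag $d$ with $1\le d\le i$ such that $e_k=e_{k-d}$ for $i<k\le j$. This includes playing a recording in a loop.
- **Forgery.** The reports are arbitrary, but for $k>i$ the report to be inserted as $e_{k+1}$ is fixed before $\gamma_k$ is drawn.
- **Real-time.** There is no restriction.

An intrusion with $j=i$ inserts nothing and belongs to all three classes. A real-time intrusion that begins in step 0 and never ends can reproduce any combination of AE-, SE- and SI-attacks.

## 3 Mathematical framework

In normal operation, the next event at state $x$ under command $\gamma$ has a known distribution $p(\cdot\mid x,\gamma)$, supported in $\Gamma_G(x)\cap(\gamma\cup E_{uc})$. Waiting can be modeled by an uncontrollable self-loop. The plant is *cyclic*: an event $\sigma_m$ marks the completion of a task, and every transition labeled $\sigma_m$ leads to $x_0$.

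A *supervisor* draws $\gamma_k$ from a distribution that may depend on all earlier commands and reports. It is defined for every string of reports, so it includes the intrusion detection module. Its *risk* against a class of attacks is the supremum, over that class, of the probability that the plant ever enters $X_f$.

Let $N_t$ be the number of occurrences of $\sigma_m$ in $e_1\cdots e_t$ in normal operation. The *throughput* is $\limsup_t \mathbb E N_t/t$. We study
$$n(t)=\sup\{\mathbb EN_t:\ \text{risk }0\text{ against replay}\},$$
$$\rho(\varepsilon)=\sup\{\text{throughput}:\ \text{risk at most }\varepsilon\text{ against forgery}\},$$
where the suprema range over all supervisors and $0<\varepsilon<1$.

Logarithms are in base 2. For $R\subseteq X$, let $f(R,e)$ be the set of $e$-successors of states in $R$. Let $R\cdot\gamma\supseteq R$ be the set of states reachable from $R$ by strings over $\gamma\cup U$, and put
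$$\mathcal A(R)=\{\gamma: R\cdot\gamma=R\}.$$

We need some standard notions for finite Markov decision processes (MDPs); see Puterman (1994) and de Alfaro (1997). An *end component* is a set of state-action pairs that is closed under the transitions and strongly connected. A distribution on state-action pairs is *invariant* if the inflow at each state equals the outflow. It is *ergodic* if it is the stationary law of one closed class of a stationary policy.

- **(F1)** Maximal end components have disjoint state sets. Every end component carries an invariant distribution of full support. Every invariant distribution is a convex combination of ergodic ones with disjoint state supports, each inside a maximal end component.
- **(F2)** (Farkas' lemma.) A function $g(z,a)$ has nonpositive mean under every invariant distribution if and only if some function $u$ satisfies $g(z,a)+\mathbb E[u(z')\mid z,a]\le u(z)$ for all $(z,a)$. Here $z'$ is the next state.
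- **(F3)** (Poisson's equation.) In a finite Markov chain with one closed class, let a function of the transitions have stationary mean $\bar g$. Its sum up to a bounded stopping time $T$ has expectation $\bar g\,\mathbb ET+O(1)$, uniformly in $T$.

## 4 Model of the system under intrusion

A *position* is a triple $z=(x,R,Z)$ with $x\in R\subseteq Z\subseteq X\setminus X_f$. Here $x$ is the reported state. The set $R$ covers the states in which the plant may be if an intrusion is in progress. The set $Z$ also covers intrusions that have ended, and plays the role of a diagnoser state.

A command $\gamma$ is *allowed* at $z$ if $R\cdot\gamma$ and all sets $f(Z,\sigma)$ with $\sigma\in\gamma$ are disjoint from $X_f$. The corresponding *command move* leads, with probability $p(e\mid x,\gamma)$, to the position
$$\bigl(f(x,e),\ R\cdot\gamma,\ (R\cdot\gamma)\cup f(Z,e)\bigr).\tag{1}$$

Command moves never shrink $R$. To shrink it, the supervisor needs evidence that the reports are genuine, and we now measure how fast such evidence can be obtained. Given distributions $q(\cdot\mid z)$ on $E$, define the *score*
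$$s_q(z,\gamma,e)=\log\frac1{q(e\mid z)}\quad\text{(replay)},\qquad s_q(z,\gamma,e)=\log\frac{p(e\mid x,\gamma)}{q(e\mid z)}\quad\text{(forgery)}.\tag{2}$$

For a distribution $\mu$ on pairs $(z,\gamma)$, let $q_\mu(e\mid z)=\sum_\gamma\mu(\gamma\mid z)p(e\mid x,\gamma)$. Let $J(\mu)$ be the mean of $s_{q_\mu}$ when $(z,\gamma)\sim\mu$ and $e\sim p(\cdot\mid x,\gamma)$. This is the conditional entropy $H(e\mid z)$ for replay, and the conditional mutual information $I(\gamma;e\mid z)$ for forgery. In both cases $J$ is continuous and concave, with values in $[0,\log|E|]$.

**Definition 1 (Rate).** For a family $\mathcal A$ of commands, let $M[\mathcal A]$ be the MDP on positions whose actions are the allowed commands in $\mathcal A$. The *rate* $J(z,\mathcal A)$ is the maximum of $J(\mu)$ over the invariant distributions on the maximal end component of $M[\mathcal A]$ containing $z$. It is 0 if there is no such component.

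The rate is nondecreasing in $\mathcal A$.

**Algorithm 1** (Model under intrusion).

*Inputs:* $G$, $p$, $X_f$, $E_{c,v}$, and the attack class (replay or forgery).

*Output:* an MDP $M$ on positions, with the following moves at $z=(x,R,Z)$.

1. *Command.* For each allowed $\gamma$, the move (1), with reward $p(\sigma_m\mid x,\gamma)$ and cost 0.
2. *Enlargement.* For each position $(x,\tilde R,\tilde Z)\ne z$ with $\tilde R\supseteq R$ and $\tilde Z\supseteq Z$, a move to it, with reward 0 and cost 0.
3. *Test.* For each $R'$ with $x\in R'\subsetneq R$ and $J(z,\mathcal A(R'))>0$, a move to $(x,R',Z)$, with reward 0 and cost $1/J(z,\mathcal A(R'))$.

**Definition 2 (Price).** The *price* $c$ is the minimum of $\mathrm{cost}(\mu)/\mathrm{reward}(\mu)$ over the invariant distributions $\mu$ of $M$ with positive mean reward. It is $\infty$ if there are none. We write $c_H$ for replay and $c_I$ for forgery.

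After scaling the reward to 1 this is a linear program, so a finite minimum is attained. By (F1), it is attained by an ergodic distribution. Since $I\le H$, we have $c_H\le c_I$. Also $c_H=0$ if and only if $c_I=0$, since both mean that some invariant distribution earns reward without tests.

## 5 Detection and mitigation of replay and forgery attacks

### 5.1 Detection and mitigation strategy

We keep the safe mode of Carvalho et al. (2018) and add one response. At selected positions, the supervisor holds the plant in an end component until the reports have passed a test.

Suppose $c<\infty$, and take the stationary policy and closed class of an optimal ergodic distribution of $M$. The class earns reward, so it contains a position whose first component is $x_0$.

For each test move, from $z$ to $(x,R',Z)$, let $C$ be the maximal end component of $M[\mathcal A(R')]$ containing $z$. The function $J$ is affine on mixtures of distributions with disjoint state supports. So by (F1) some ergodic $\mu$ on $C$ attains the rate. Let the policy $\pi$ use $\mu(\gamma\mid\cdot)$ on the support of $\mu$, and use the actions of $C$ uniformly elsewhere. It has one closed class, with stationary law $\mu$. Let $q(\cdot\mid z')$ be the law of the next report under $\pi$ at position $z'$.

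**Algorithm 2** (Defense).

Start at a position of the chosen class with first component $x_0$, and follow the chosen policy.

1. For a command move, issue the command and update the position by (1).
2. For an enlargement, only change the position.
3. For a test move whose first command will be $\gamma_{n_0}$, issue commands according to $\pi$ and update the position by (1). The test *passes* at the first report $e_n$, $n>n_0$, at which the following holds.
   - *Replay:* for every $d\in\{1,\dots,n_0\}$ there is $k\in(n_0,n]$ with $e_k\ne e_{k-d}$.
   - *Forgery:* the scores $s_q$ of the steps $n_0,\dots,n-1$ sum to at least $\log(1/\varepsilon)$.

   Then use the actions of $C$ uniformly until the position is $z$ again, and replace $R$ by $R'$.
4. If a report of nominal probability 0 ever arrives, enter safe mode and issue $\emptyset$ forever.

Safe mode is never entered in normal operation.

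**Proposition 1.** *The replay version of Algorithm 2 has risk 0 against replay. The forgery version has risk at most $\varepsilon$ against forgery. If $c=0$, the algorithm uses finite memory and has risk 0 against real-time attacks.*

**Proposition 2.** *If $0<c_H<\infty$, the replay version satisfies $\liminf_t\mathbb EN_t\log t/t\ge1/c_H$. If $c_I<\infty$, the forgery version satisfies*
$$\liminf_t\frac{\mathbb EN_t}{t}\ge\frac1{c_I\log(1/\varepsilon)+K},$$
*where $K$ depends only on the plant.*

The proofs are in Appendices A and B.

### 5.2 Optimality of the strategy

We use the convention $1/\infty=0$.

**Proposition 3.** *If the prices are positive, then*
$$\limsup_{t\to\infty}\frac{n(t)\log t}{t}\le\frac1{c_H},\qquad \limsup_{\varepsilon\to0}\rho(\varepsilon)\log\frac1\varepsilon\le\frac1{c_I}.$$

The proof is in Appendix C. The supervisor that always issues $\emptyset$ has risk 0, which covers the case of infinite price. Propositions 1–3 therefore give the main result.

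**Theorem 1.** *Let $G$ be a finite, fully observed, cyclic plant with nominal law $p$, subject to one intrusion as in Section 2.*

1. *If $c_H=c_I=0$, some finite-memory supervisor has positive throughput and risk 0 against real-time attacks.*
2. *Otherwise,*
$$\lim_{t\to\infty}\frac{n(t)\log t}{t}=\frac1{c_H},\qquad \lim_{\varepsilon\to0}\rho(\varepsilon)\log\frac1\varepsilon=\frac1{c_I},$$
*and a single supervisor attains the first limit.*

### 5.3 Computation of the prices

There are at most $|X|3^{|X|}$ positions. Each rate is a concave maximization over a polytope, and the price is then a linear program.

Whether the price is zero, finite or infinite can be decided without numerical optimization. By (F1), a replay rate is positive exactly when some position of the component admits two different reports under the component's commands. A forgery rate is positive exactly when some position has two such commands with different report laws. The price is finite exactly when $M$ has an end component containing a move with positive reward. It is zero exactly when such a component exists without tests. For rational $p$, all this is decidable in time exponential in the size of the plant.

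### 5.4 Discussion

**Corollary 1.** *If $c_H>0$, every finite-memory supervisor with risk 0 against replay satisfies $\sup_t\mathbb EN_t<\infty$, even if it is randomized.*

*Proof.* The nominal closed loop is a finite Markov chain, so $\mathbb EN_t$ is either bounded or of order $t$. Theorem 1 excludes the latter. ∎

The proof of Proposition 3 uses only replays that do not loop, and forgers that draw their entire string in advance. So a forger gains nothing, to first order, from reading all past commands and plant events. Reading the *current* command makes an exponential difference when $c_I$ is finite.

**Proposition 4.** *If the prices are positive, every supervisor with risk at most $\varepsilon\ge0$ against real-time attacks has throughput at most $K\varepsilon$, where $K$ depends only on the plant.*

*Proof.* In normal operation put $Y_k=\{x_0\}\cdot\gamma_0\cdots\gamma_{k-1}$. Until $Y_k$ meets $X_f$, the triples $(x_k,Y_k,Y_k)$ follow command moves. No invariant distribution on command moves earns reward. By (F2), the expected number of tasks until that time is bounded.

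If $Y_k$ meets $X_f$, then some string of length less than $|X|$ leading from $x_0$ to $X_f$ is enabled, event by event, by the successive commands. For each such string consider the following attack. From step 0 on, draw the reports from $p(\cdot\mid x_k,\gamma_k)$, and let the plant execute each event of the string as soon as it is enabled. The commands keep their nominal law. So, if there are $K$ such strings, $Y_k$ ever meets $X_f$ with probability at most $K\varepsilon$. Hence $\mathbb EN_t\le O(1)+K\varepsilon t$. ∎

In particular, the prices vanish exactly when some supervisor with positive throughput is safe under arbitrary tampering.

## 6 Traffic control system example

We adapt the guideway used by Carvalho et al. (2018). Vehicles $a$ and $b$ travel from the origin (location 0) through sections 1 and 2 to the destination (location 3). The controllable events $a_i$ and $b_i$ move them to location $i$. The controllable event $\sigma_m$ leads from $(3,3)$ to $(0,0)$. We take $X_f=\{(1,1),(2,2)\}$ and $E_{c,v}=\emptyset$.

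There are three self-loop events:

- *road*, a controllable poll, feasible when a vehicle is in section 1 or 2;
- *dest*, a controllable poll, feasible when a vehicle is at the destination;
- *wait*, uncontrollable and always feasible.

If some vehicle move or $\sigma_m$ is enabled and feasible, one of these occurs. Otherwise *road* occurs if it is enabled and feasible. Otherwise, if *dest* is enabled and feasible, it occurs with probability $1/2$. In all remaining cases *wait* occurs.

An end component of command moves cannot contain a round trip. If it did, its constant set $R$ would contain $(0,0)$ and be closed under $a_1$ and $b_1$, so it would contain $(1,1)$. Tests therefore use only self-loops. Their best rates, attained whenever $Z=R$, are as follows.

| Reported state | Replay rate | Forgery rate |
|---|---|---|
| $(2,0)$ | $1$ | $1$ |
| $(3,0)$ | $1$ | $\log(5/4)$ |
| $(3,1)$ | $\log3$ | $\log(9/4)$ |

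Here $\log(5/4)$ is the capacity of the Z-channel with crossover probability $1/2$. Adding one noiseless symbol gives $\log(5/4+1)$.

By symmetry, consider a trip in which $a$ leaves first. State $(1,0)$ must be removed from $R$ before $b_1$ occurs, which requires a test at $(2,0)$ or $(3,0)$. Without a test between $a_3$ and $b_2$, the set $R$ would contain $(2,1)$ when $b_2$ is enabled. So a test at $(3,0)$ or $(3,1)$ is also required. Both minimal choices can be realized in $M$, using singleton commands outside the tests.

- *One test:* $a_1,a_2,a_3$; test with $R'=\{(3,0)\}$; poll until *dest* occurs; $b_1,b_2,b_3,\sigma_m$.
- *Two tests:* $a_1,a_2$; test with $R'=\{(2,0)\}$; $a_3,b_1$; test with $R'=\{(3,1)\}$; poll until *dest* occurs; $b_2,b_3,\sigma_m$.

In both schedules $Z=R$ at every test. The report *dest* removes from $Z$ the states in which an intrusion that has already ended left $a$ on the road. Hence
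$$c_H=\min\Bigl\{1,\ 1+\tfrac1{\log3}\Bigr\}=1,\qquad c_I=\min\Bigl\{\tfrac1{\log(5/4)},\ 1+\tfrac1{\log(9/4)}\Bigr\}\approx1.85.$$

Against replay, the first schedule is optimal and completes about $t/\log t$ trips in $t$ events. Against forgery, the second is optimal and takes about $1.85\log(1/\varepsilon)$ events per trip.

## 7 Conclusion

For fully observed cyclic plants subject to one intrusion on the whole sensor channel, we have determined the first-order performance of the best defense against replay and against forgery. It is attained by combining safe mode with sequential tests placed by a linear program.

Our results do not cover unobservable events or repeated intrusions. Nor do they cover a forger that replaces some sensors while letting others through. When the price is infinite, we obtain $n(t)=o(t/\log t)$ or $\rho(\varepsilon)=o(1/\log(1/\varepsilon))$, but not the exact order.

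## Appendix A. Proof of Proposition 1

Let $(x_k,R_k,Z_k)$ be the position from which $\gamma_k$ is issued. Outside safe mode, $\gamma_k$ is always allowed there. Before the intrusion the plant is at $x_k$, which is safe. Call a test *deceived* if it starts at $n_0>i$ and passes at $n\le j$, so that all its reports are inserted. We first show that the plant stays safe unless some test is deceived.

For $i\le k\le j$, we claim that the plant is in $R_k$ at the beginning of step $k$. It then stays in the safe set $R_k\cdot\gamma_k$ throughout that step. The claim holds for $k=i$ and is preserved by (1) and by enlargements. Suppose that $R$ is replaced by $R'$ just before step $k$, where $i<k\le j$. That test was not deceived, so $n_0\le i$. Now $x_{n_0}\in R'$, and $\gamma_{n_0},\dots,\gamma_{k-1}$ all preserve $R'$. Hence $x_i\in R'$, and the plant has remained in $R'$ since step $i$. This proves the claim.

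After the genuine event $e_{j+1}$, the plant is in $R_j\cdot\gamma_j\subseteq Z_{j+1}$. By (1), it is in $Z_k$ at the beginning of every later step $k$. From there no event of $\gamma_k\cup U$ leads to $X_f$. If safe mode is entered at any point, the plant is in a safe state and can execute only events of $U$, so it stays safe.

If $c=0$, there are no tests. This proves the last assertion.

A replay has a lag $d\le i<n_0$ with $e_k=e_{k-d}$ for all $k\in(n_0,j]$. It therefore cannot deceive a test.

Now consider a forgery. If any test is deceived, so is the first test with $n_0>i$. For that test, let $V_n$ be the product of the ratios $p(e_{k+1}\mid x_k,\gamma_k)/q(e_{k+1}\mid z_k)$ over $n_0\le k<n$. Set $V_n=0$ once a genuine report has arrived or safe mode has been entered.

Condition on the past and on the report $e$ fixed by the attacker. The command $\gamma_k$ still has law $\pi(\cdot\mid z_k)$. If $q(e\mid z_k)=0$, the next factor is 0. Otherwise its expectation is at most
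$$\sum_\gamma\pi(\gamma\mid z_k)\frac{p(e\mid x_k,\gamma)}{q(e\mid z_k)}=1 .$$
So $V_n$, stopped when the test passes, is a nonnegative supermartingale starting at 1. By the maximal inequality, it reaches $1/\varepsilon$ with probability at most $\varepsilon$. ∎

## Appendix B. Proof of Proposition 2

We work in normal operation, and $K$ denotes constants that depend only on the plant.

Consider a test of rate $J$. Under $\pi$ the scores are bounded and have stationary mean $J$. Apply (F3) to truncations of the first time their sum reaches a threshold $B>0$. That time has mean at most $(B+K)/J$. The return to $z$ takes bounded expected time. So a forgery test has mean duration at most $\log(1/\varepsilon)/J+K$.

For a replay test with $n_0<t$, divide the run of $\pi$ into rounds. A round ends when its own score reaches $B=\log t+\sqrt{\log t}$. Inside $C$ the set $R$ is constant, so the position is determined by the reports. Hence each possible string of reports of a round has conditional probability $\prod q\le2^{-B}$.

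Given the past, each lag that has not been refuted predicts exactly one continuation. So some lag survives a round with probability at most $t2^{-B}=2^{-\sqrt{\log t}}$. The mean duration of the test is therefore at most
$$\frac{B+K}{J\,(1-2^{-\sqrt{\log t}})}+K=(1+o(1))\frac{\log t}{J}.$$

Put $\Lambda'=\log(1/\varepsilon)$ for forgery and $\Lambda'=(1+o(1))\log t$ for replay. Every move of $M$ begun before time $t$ has conditional mean duration at most $\Lambda'\cdot\mathrm{cost}+K$.

The number $T$ of these moves is a bounded stopping time. Indeed, commands and tests take at least one step, and at most $2|X|$ enlargements occur in a row. Let $r_t\le\mathbb EN_t$ be their expected total reward, and let $\bar r>0$ be the stationary reward per move. By (F3), $\mathbb ET=r_t/\bar r+O(1)$, and the expected total cost is $c\,r_t+O(1)$. The durations sum to at least $t$, so
$$t\le(c\Lambda'+K)\,\mathbb EN_t+O(\Lambda'+1).$$
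Both assertions follow. ∎

## Appendix C. Proof of Proposition 3

Fix a supervisor with the required risk, and consider its run in normal operation. Put $(c,\Lambda)=(c_H,\log t)$ for replay and $(c,\Lambda)=(c_I,\log(1/\varepsilon))$ for forgery.

Fix a finite $c'$ with $0<c'\le c$, and apply (F2) to $c'\cdot\mathrm{reward}-\mathrm{cost}$. We obtain a constant $K_0$ such that every run of $M$ with a bounded number of moves, chosen without anticipation, satisfies
$$c'\,\mathbb E[\text{total reward}]\le\mathbb E[\text{total cost}]+K_0.\tag{3}$$

Fix $\delta\in(0,1/4)$ and an integer $m\ge1$, and set
$$h=\log|E|,\quad \ell=\lfloor\delta\Lambda/h\rfloor,\quad L=m\ell,\quad\lambda=(1-4\delta)\Lambda,\quad\eta=\frac h{2m}.$$
Below, $\Lambda$ is large. The constants $K_1,K_2,K_3$ and $\kappa>0$ depend only on the plant and on $m$.

### C.1 A reference run

Divide the steps into blocks of length $L$, and consider the block starting at step $b$. Its *checkpoints* are $b,b+\ell,\dots,b+(m-1)\ell$. Let $\beta(k)$ be the latest checkpoint not after $k$. For a checkpoint $a\le k$ put
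$$Y^a_k=\{x_a\}\cdot\gamma_a\cdots\gamma_{k-1},\qquad \mathcal A_k=\bigcap_{a\le k}\mathcal A(Y_k^a).$$
The sets $Y_k^a$ contain $x_k$ and increase with $k$. They decrease with $a$, because $x_{a'}\in Y^a_{a'}$ for $a\le a'$.

We define triples $z_k=(x_k,R_k,Z_k)$ and weights $w_k\in[0,h]$ recursively. Write $W(i,j)=\sum_{i\le k<j}w_k$. Let $\alpha(k)$ be the earliest checkpoint $a\le k$ with $W(a,k)\le\lambda+\ell h$. It exists because $\beta(k)$ qualifies, and it is nondecreasing in $k$. Put
$$R_k=Y_k^{\alpha(k)},\qquad Z_b=\{x_b\},\qquad Z_{k+1}=(R_k\cdot\gamma_k)\cup f(Z_k,e_{k+1}),\qquad w_k=J(z_k,\mathcal A_k).$$

The block *fails* at step $b$ if $x_b\in X_f$. Otherwise it fails at the first step $k$, if any, at which $\gamma_k$ is not allowed at $z_k$. The construction stops at failure. If $x_b\notin X_f$, every $z_k$ constructed is a position. Note that $w_k$ is determined before $\gamma_k$ is drawn.

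### C.2 Rounding

**Lemma 1.** *The expected number of tasks in a block is at most $(L/\lambda+K_0)/c'+L\Pr(\text{the block fails})$.*

*Proof.* Let $\theta$ be uniform on $[0,\lambda)$ and independent of the run. *Mark* step $k$ if the interval $[W(b,k),W(b,k+1))$ meets $\theta+\lambda\mathbb Z$. Given the run, step $k$ is marked with probability at most $w_k/\lambda$.

We build a run of $M$ that is at $(x_k,Y_k^a,Z_k)$ at the beginning of step $k$. Here $a=\beta(k')$ for the last marked step $k'<k$, or $a=b$ if there is none. The steps $a,\dots,k'$ have total weight at most $\ell h$. Consecutive unmarked steps have total weight less than $\lambda$. Hence $W(a,k)\le\lambda+\ell h$, so $a\ge\alpha(k)$ and $Y_k^a\subseteq R_k$.

If step $k$ is marked, enlarge to $z_k$ and make the test move to $(x_k,Y_k^{\beta(k)},Z_k)$. Omit either move if it changes nothing. Since $\mathcal A_k\subseteq\mathcal A(Y_k^{\beta(k)})$ and $w_k>0$, this test exists and costs at most $1/w_k$.

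Next, whether or not the step is marked, $\gamma_k$ is drawn. If the block fails, stop. Otherwise $\gamma_k$ is allowed at $z_k$, and hence at the current position. Make this command move, and enlarge the third component to $Z_{k+1}$ if necessary.

Averaging over $\theta$, each step costs at most $1/\lambda$. By (3), the expected number of tasks before failure is at most $(L/\lambda+K_0)/c'$. A failed block contains at most $L$ further tasks. ∎

It remains to show that blocks rarely fail.

### C.3 Weights bound scores

**Lemma 2.** *For each family $\mathcal A$ there are distributions $q_{\mathcal A}(\cdot\mid z)$ with support $\Gamma_G(x)$, and a function $u_{\mathcal A}$, such that every action $\gamma$ of $M[\mathcal A]$ at $z$ satisfies*
$$\mathbb E\bigl[s_{q_{\mathcal A}}(z,\gamma,e)+u_{\mathcal A}(z')\mid z,\gamma\bigr]\le u_{\mathcal A}(z)+J(z,\mathcal A)+\eta .$$

*Proof.* Fix a maximal end component of $M[\mathcal A]$. Let $F(\mu,q)$ be the mean of $s_q$ under $\mu$. Here $\mu$ ranges over the invariant distributions on the component, and $q$ over the distributions with the stated supports. Gibbs' inequality gives $\inf_qF(\mu,q)=J(\mu)$.

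The function $F$ is continuous, affine in $\mu$ and convex in $q$. Both domains are convex and the first is compact. The minimax theorem (Sion, 1958) therefore gives $\inf_q\max_\mu F=\max_\mu J(\mu)$.

On each maximal end component choose $q_{\mathcal A}$ within $\eta$ of this infimum, and take it uniform elsewhere. By (F1), the function $\mathbb E[s_{q_{\mathcal A}}\mid z,\gamma]-J(z,\mathcal A)-\eta$ has nonpositive mean under every invariant distribution. Now apply (F2). ∎

For a step $k$ before failure, put $s_k=s_{q_{\mathcal A_k}}(z_k,\gamma_k,e_{k+1})$. A *window* is a pair $(i,j)$ of steps of the block with $i\le j$ and no failure before step $j$. Its *word* is $e_{i+1}\cdots e_j$, and its score is $S(i,j)=\sum_{i\le k<j}s_k$.

Call a step $k$ before failure *regular* if $\gamma_k\in\mathcal A_k$, $k+1$ is not a checkpoint, and $\alpha(k+1)=\alpha(k)$. Regularity is determined before $e_{k+1}$ is drawn. If $\gamma_k\notin\mathcal A_k$, one of the sets $Y^a$ grows strictly. So at most $m(|X|+2)$ steps are irregular. Across a regular step,
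$$\mathcal A_{k+1}=\mathcal A_k,\qquad z_{k+1}=\bigl(f(x_k,e_{k+1}),\,R_k,\,R_k\cup f(Z_k,e_{k+1})\bigr),\tag{4}$$
which is a transition of $M[\mathcal A_k]$.

For regular steps put
$$\xi_k=s_k+u_{\mathcal A_k}(z_{k+1})-u_{\mathcal A_k}(z_k)-w_k-\eta,$$
and put $\xi_k=0$ for all other steps. By Lemma 2, these are bounded supermartingale increments. By the Azuma–Hoeffding inequality, all their sums over intervals of the block are at most $\eta L$, except with probability $L^2e^{-\kappa L}$.

The terms $u_{\mathcal A_k}$ telescope between irregular steps, and each irregular step has bounded score. So, outside the exceptional event, every window satisfies
$$S(i,j)\le W(i,j)+2\eta L+K_1.\tag{5}$$

The *description* $\Delta$ of a window consists of its length and the offsets of its irregular steps. For a nonempty window it also lists $(z_k,\mathcal A_k)$ at the first step and after each irregular step. There are at most $L^{K_2}$ descriptions.

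Each description defines a distribution $Q_\Delta$ on words of that length. Draw the letters successively from $q_{\mathcal A}(\cdot\mid z)$, reading $(z,\mathcal A)$ from $\Delta$ where it is listed and updating it by (4) elsewhere. If the update leaves the set of positions, continue with any fixed distribution. A window with description $\Delta$ then satisfies
$$Q_\Delta(e_{i+1}\cdots e_j)=\prod_{i\le k<j}q_{\mathcal A_k}(e_{k+1}\mid z_k).\tag{6}$$

### C.4 A failure yields an attack

A *script* for a window $(i,j)$ is a string of fewer than $|X|$ events, assigned in nondecreasing order to steps in $[i,j]$. It is *executable* if it is feasible from $x_i$ and every event assigned to step $k$ lies in $\gamma_k\cup U$. By removing cycles, every state of $\{x_i\}\cdot\gamma_i\cdots\gamma_j$ is the endpoint of an executable script.

A *threat* is a window together with an executable script whose endpoint $y$ satisfies one of the following:

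- $y\in X_f$;
- $f(y,e_{j+1}\cdots e_k\sigma)\in X_f$ for some step $k\ge j$ of the block and some $\sigma\in\gamma_k$.

The threat is *cheap* if $S(i,j)\le(1-\delta)\Lambda$.

**Lemma 3.** *For large $\Lambda$, the probability that a block fails and contains no cheap threat is at most $L^2e^{-\kappa L}$.*

*Proof.* Suppose the block fails at step $k$. If $x_b\in X_f$, take $i=j=b$. If $R_k\cdot\gamma_k$ meets $X_f$, take $i=\alpha(k)$ and $j=k$.

Otherwise some $\sigma\in\gamma_k$ leads from a state of $Z_k$ into $X_f$. By the recursion for $Z_k$, that state has the form $f(y,e_{j+1}\cdots e_k)$, with one of two possibilities. Either $j=b$ and $y=x_b$, and we take $i=b$. Or $b<j\le k$ and $y\in R_{j-1}\cdot\gamma_{j-1}=Y_j^{\alpha(j-1)}$, and we take $i=\alpha(j-1)$.

In every case we obtain a threat with $W(i,j)\le\lambda+\ell h+h$. Since $2\eta L=\ell h\le\delta\Lambda$, inequality (5) gives
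$$S(i,j)\le(1-2\delta)\Lambda+h+K_1\le(1-\delta)\Lambda.\qquad∎$$

Let $\varphi$ be the average failure probability of the first $\lceil t/L\rceil$ blocks.

**Replay.** Almost surely, the word of a threat does not occur as a substring of $e_1\cdots e_i$; in particular it is not empty. Suppose it did, in a history of positive probability. An attacker could replay that occurrence while the plant executes the script. If $y\notin X_f$, the intrusion would end in step $j$, and the plant would execute $e_{j+1}\cdots e_k\sigma$. The supervisor would see the same reports and, with positive probability, issue the same commands. Its risk would be positive.

Hence a given word belongs to threats in at most one block. By (2) and (6), the word of a cheap threat has $Q_\Delta$-probability at least $t^{-(1-\delta)}$ for some $\Delta$. There are at most $L^{K_2}t^{1-\delta}$ such words. With Lemma 3,
$$\varphi\le L^{K_2+1}2^{-\delta\Lambda}+L^2e^{-\kappa L}.\tag{7}$$

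**Forgery.** Fix steps $i\le j$ in the block, a description $\Delta$ of length $j-i$, and a script. There are at most $L^{K_3}$ such choices. Let $\mathcal T$ be the event that, in normal operation, they form a cheap threat with description $\Delta$. Consider the following attack.

1. The intrusion lasts from step $i$ to step $j$, and inserts a word drawn in advance from $Q_\Delta$.
2. Meanwhile the plant follows the script as far as it is executable.
3. After the intrusion, in each step $k\ge j$, the plant executes an event of $\gamma_k$ leading into $X_f$ if there is one. Otherwise it draws an event from $p(\cdot\mid x_k,\gamma_k)$, where $x_k$ is the reported state, and executes it if it is feasible.

In all remaining cases the behavior is arbitrary. This is a forgery attack.

Split $\mathcal T$ into disjoint finite histories, each ending with the first command $\gamma_k$, $k\ge j$, that witnesses the threat. Compare the probability of such a history under the attack with its nominal probability. The factors for the commands agree, and so do the factors for the reports outside the window. By (2) and (6), the ratio is therefore $2^{-S(i,j)}\ge2^{-(1-\delta)\Lambda}$.

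Under the attack, each of these histories leads to damage. Hence $\Pr(\mathcal T)\le\varepsilon2^{(1-\delta)\Lambda}=2^{-\delta\Lambda}$. With Lemma 3,
$$\varphi\le L^{K_3}2^{-\delta\Lambda}+L^2e^{-\kappa L}.\tag{8}$$

### C.5 Conclusion of the proof

Summing Lemma 1 over the blocks gives
$$\Lambda\,\frac{\mathbb EN_t}{t}\le\Bigl(1+\frac Lt\Bigr)\Bigl(\frac{\Lambda}{c'\lambda}+\frac{K_0\Lambda}{c'L}+\Lambda\varphi\Bigr).$$
The bounds (7) and (8) do not depend on the supervisor. Since $L\sim m\delta\Lambda/h$, they give $\Lambda\varphi\to0$ as $\Lambda\to\infty$.

For replay, let $t\to\infty$. For forgery, let $t\to\infty$ and then $\varepsilon\to0$. In both cases the upper limit in Proposition 3 is at most
$$\frac1{c'}\Bigl(\frac1{1-4\delta}+\frac{K_0h}{m\delta}\Bigr).$$
The constant $K_0$ does not depend on $m$ or $\delta$. Let $m\to\infty$, then $\delta\to0$, and finally $c'\uparrow c$. ∎
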